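\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rest}[2]{#1{\restriction}_{#2}}
\DeclareMathOperator{\Dom}{dom}
\DeclareMathOperator{\Bad}{Bad}
\DeclareMathOperator{\hgt}{ht}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Id}{\mathrm{Id}}

\title{\textbf{A Diophantine Phase Transition for the Algorithmic Partition Function at Computable Temperatures}}
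\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
Tadaki's partition function $Z(T)$ generalizes Chaitin's number $\Omega=Z(1)$. We ask how well its values can be approximated by rational and algebraic numbers. We show that the values at the computable temperatures $T\in(0,1]$ are algebraically independent. We then determine exactly which tuples from the field they generate are badly approximable, for any given positive computable weights. In particular, for computable $T\in(0,1)$, the number $Z(T)$ has bounded partial quotients and is badly approximable by real algebraic numbers of every degree. For such $T$, the pair $(\Omega,Z(T))$ is badly approximable with weights $(1/3,2/3)$ if and only if $T>4/5$. The proofs use the sharp query sizes of the reductions between $Z(T)$ and the halting problem to obtain a non-divergence estimate for lattices at a single point.
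\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}:
algorithmic information theory, Chaitin $\Omega$ number, partition function, query size, badly approximable point, algebraic independence, quantitative non-divergence, phase transition
\end{quotation}

\section{Introduction}

Badly approximable points are those for which Dirichlet's approximation theorem is sharp up to a constant factor. In this paper we find such points among the basic constants of algorithmic information theory (AIT). We use the weighted form of the notion.

\begin{definition}[badly approximable point]\label{bad}
A \emph{weight} is a vector $r=(r_1,\dots,r_d)$ of positive reals with sum $1$. It is \emph{computable} if every $r_i$ is. A point $\xi\in\R^d$ belongs to $\Bad(r)$ if there is $c>0$ such that
\[
  \max_{1\le i\le d}q^{r_i}\abs{q\xi_i-p_i}\ge c
\]
for all integers $q\ge1$ and $p_1,\dots,p_d$. For $r=(1/d,\dots,1/d)$ we simply call $\xi$ \emph{badly approximable}.\qed
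\end{definition}

For $d=1$ these are the irrationals whose continued fractions have bounded partial quotients.

Let $U$ be any optimal prefix-free machine. Tadaki \cite{T02} introduced the partition function
\[
  Z(T)=\sum_{p\in\Dom U}2^{-\abs{p}/T}\qquad(0<T\le1),
\]
whose value at the temperature $T=1$ is Chaitin's $\Omega$ \cite{C75}. In \cite{T11} he measured how much of the halting problem $\Dom U$ is needed to compute $Z(T)$, and conversely. For computable $T<1$, the first $n/T$ bits of $Z(T)$ and the halting inputs of length at most $n$ determine each other, up to additive constants in the lengths. He calls this \emph{bidirectionality}, and shows that it fails at $T=1$. One ingredient of his proof is the following fact.

\begin{theorem}[Calude, Hay, and Stephan \cite{CHS11}; Tadaki {\cite[Theorems 5.5 and 5.6]{T11}}]\label{runs}
If $T\in(0,1)$ is computable, then the runs of equal digits in the binary expansion of $Z(T)$ have bounded length.\qed
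\end{theorem}

This is a Diophantine statement: $Z(T)$ keeps away from the dyadic rationals. Does it also keep away from all rationals, and from the algebraic numbers? All the values $Z(T)$ encode the same halting problem, at different speeds. How nearly can values at different temperatures satisfy a polynomial relation? The next theorem gives three sample answers, which follow from Theorem~\ref{main} below. Here $\hgt(P)$ is the largest absolute value of a coefficient of $P$.

\begin{theorem}\label{sample}
\hfill
\begin{enumerate}
\item Let $T\in(0,1]$ be computable and let $d\ge1$. Then $T<1$ if and only if there is $c>0$ such that $\abs{P(Z(T))}\ge c\,\hgt(P)^{-d}$ for all nonzero $P\in\Z[x]$ of degree at most $d$.
\item If $T_1,\dots,T_d\in(0,1)$ are distinct and computable, then $(Z(T_1),\dots,Z(T_d))\in\Bad(r)$ for every computable weight $r$.
\item If $T\in(0,1)$ and the weight $(r_1,r_2)$ are computable, then $(\Omega,Z(T))\in\Bad(r_1,r_2)$ if and only if $T>(1+r_1)/(1+r_2)$.\qed
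\end{enumerate}
\end{theorem}

Our main results concern the whole field
\[
  \F=\Q\bigl(Z(T):T\in(0,1]\text{ computable}\bigr).
\]
Its generators are algebraically independent. Hence each irrational $\xi\in\F$ has a \emph{temperature} $\tau(\xi)$, the largest $T$ such that $\xi$ depends on $Z(T)$. Suppose that $\xi_1,\dots,\xi_d\in\F$ and that $1,\xi_1,\dots,\xi_d$ are linearly independent over $\Q$, which is necessary for membership in any $\Bad(r)$. Theorem~\ref{extremal} shows that the point $(\xi_1,\dots,\xi_d)$ satisfies the optimal lower bound for linear forms up to a power of a logarithm, whether or not $\Omega$ is involved. Theorem~\ref{main} shows that, for a computable weight $r$, it lies in $\Bad(r)$ exactly when
\[
  \max_i\,(1+r_i)\,\tau(\xi_i)
\]
is not attained at a coordinate of temperature $1$. Thus exponents of approximation, like weak truth-table reducibility, do not separate $T=1$ from $T<1$, while bounds up to a constant do.

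\subsection{Earlier Work and the Origin of the Method}

Calude and Staiger \cite{CS18} showed that a real of irrationality exponent $a$ has effective Hausdorff dimension at most $2/a$. For computable $T$ this bounds the irrationality exponent of $Z(T)$ by $2/T$. By Becher, Reimann, and Slaman \cite{BRS18}, the dimension alone gives nothing better. Tadaki \cite{T13} used Theorem~\ref{runs} to show that a finite automaton can predict infinitely many bits of $Z(T)$ without error. We know of no stronger earlier results on the approximation of these numbers.

The case $d=1$, $T<1$ of Theorem~\ref{sample}~(i) needs little more than the idea behind Theorem~\ref{runs}. An unusually good rational approximation could be recognized from a prefix of $Z(T)$, and would then describe the following bits too cheaply. For $d\ge2$ the approximating object need not be recognizable from so short a prefix, and even the existence of points such as ours is a difficult matter.

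That $\Bad(1/3,2/3)\cap\Bad(2/3,1/3)$ is nonempty was Schmidt's conjecture, proved by Badziahin, Pollington, and Velani \cite{BPV11}. Transcendental numbers satisfying the inequality of Theorem~\ref{sample}~(i) were obtained by Beresnevich \cite{B15} for finitely many degrees at a time. Beresnevich, Nesharim, and Yang \cite{BNY22} handled all degrees at once, by showing that $\Bad(r)$ is absolute winning on analytic nondegenerate curves. Datta and Shao \cite{DS26} proved the hyperplane winning property on analytic nondegenerate manifolds and on suitable affine subspaces. These theorems show that certain null sets are large. They do not decide whether a point given in advance belongs to them, which is our problem.

We borrow three ideas from this literature. The chain of subgroups in Section~\ref{nondiv} is the marking argument of Kleinbock and Margulis \cite{KM98}, with their measure estimate replaced by a complexity estimate. The derivative row and the auxiliary diagonal matrices in Section~\ref{classification} are adapted from \cite{BNY22}. The necessity proof in that section is a porosity argument; see \cite{KW26} for porosity of badly approximable points on manifolds.

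\subsection{Organization of the Paper}

Section~\ref{prelim} collects the facts we need on AIT and lattices. Section~\ref{poly} bounds polynomials in the values $Z(T)$ from below, and Section~\ref{nondiv} turns this into a bound for shortest lattice vectors. Sections~\ref{logs} and \ref{classification} prove the two main results. Section~\ref{conclusion} discusses where the difference between $T=1$ and $T<1$ enters. Two short auxiliary proofs are in the appendices.

\section{Preliminaries}\label{prelim}

\subsection{Basic Notation}

We write $\N=\{0,1,2,\dots\}$, and logarithms are to base two. For a real $\alpha$, the string $\rest{\alpha}{m}$ consists of the first $m$ binary digits of its fractional part. If $\alpha$ is computable, then $n\mapsto\lfloor\alpha n\rfloor$ and $n\mapsto\lceil\alpha n\rceil$ are recursive. Vectors carry the Euclidean norm and matrices the operator norm. For $x=(x_1,\dots,x_k)$ we put $x'=(x_1,\dots,x_{k-1})$, and likewise for boxes. For a function $P$ on a box $B$ we put $\norm{P}_B=\max_B\abs{P}$.

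Constants, including those in $O(\cdot)$, may depend on $U$, the temperatures, and the bounds on degrees and dimensions. From Section~\ref{logs} on they may also depend on the point $\xi$ and the weight $r$.

\subsection{Algorithmic Information Theory}

See \cite{DH10} for background. We fix an arbitrary optimal prefix-free machine $U$ and code finite objects by strings. We write $H(x)$ for prefix-free complexity, and $H(x\mid y)$ for its conditional version with $y$ given directly. The phrase ``$x$ can be computed from $y$ with $O(s)$ bits of advice'' means $H(x\mid y)=O(s)$. We use $H(x)\le H(y)+H(x\mid y)+O(1)$, and $H(m)=O(\log(\abs{m}+2))$ for integers $m$.

Let $D_n$ be the pair consisting of $n$ and the set $\{p\in\Dom U:\abs{p}\le n\}$.

\begin{theorem}[Chaitin \cite{C75} and Tadaki \cite{T02,T11}]\label{known}
Let $T\in(0,1]$ be computable. There is $c\in\N$ such that the following hold, uniformly in $m,n\in\N$.
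\begin{enumerate}
\item $H(\rest{Z(T)}{m})\ge Tm-c$.
\item $H(D_n)\le n+c$.
\item If $T<1$, then $\rest{Z(T)}{m}$ can be computed from $m$ and $D_{\lfloor Tm\rfloor+c}$.
\item $\rest{\Omega}{m}$ can be computed from $m$ and $D_{m+\lceil2\log(m+1)\rceil+c}$.
\item $D_n$ can be computed from $n$ and $\rest{Z(T)}{\lceil n/T\rceil+c}$.\qed
\end{enumerate}
\end{theorem}

These are immediate from Theorems 2.4, 2.1, 6.1, 4.1, and 6.2 of \cite{T11}, respectively. At $T=1$ the constant in (v) can be made as favorable as we like. This is a standard consequence of randomness, proved in Appendix~\ref{app-ahead}.

\begin{lemma}\label{ahead}
For every $c\in\N$, some partial recursive function maps $\rest{\Omega}{n}$ to $D_{n+c}$ for all sufficiently large $n$.\qed
\end{lemma}

\subsection{Lattices}

For an invertible real $N\times N$ matrix $A$, let
\[
  \mu(A)=\min\{\norm{Aa}:a\in\Z^N,\ a\ne0\}.
\]
A subgroup $\Gamma\subset\Z^N$ is \emph{primitive} if $\Gamma=\Z^N\cap\R\Gamma$. If $v_1,\dots,v_m$ is a basis of $\Gamma$, we put $v_\Gamma=v_1\wedge\dots\wedge v_m$ and $Av_\Gamma=Av_1\wedge\dots\wedge Av_m$. These are defined up to sign. Their coordinates are $m\times m$ minors, indexed by sets of $m$ rows. For $\Gamma=0$ we put $\norm{Av_\Gamma}=1$. Minkowski's first theorem gives
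\begin{equation}\label{minkowski}
  \mu(A)=O\bigl(\norm{Av_\Gamma}^{1/m}\bigr)\qquad(m\ge1).
\end{equation}
By his second theorem, if $\mu(A)$ is bounded away from zero and $\abs{\det A}$ is bounded, then every point of $\R^N$ lies within a bounded distance of $A\Z^N$.

We use the weighted Dani correspondence, due to Dani and Kleinbock; see \cite[Lemma 2.2]{BNY22}. The rounding in the following statement changes the usual matrices only by bounded diagonal factors.

\begin{theorem}\label{dani}
Let $r$ be a weight. For $t\in\N$ put $t_i=\lfloor r_it\rfloor$ and $t_0=t_1+\dots+t_d$. Then $\xi\in\Bad(r)$ if and only if $\mu$ is bounded away from zero on the matrices
\[
  (a_0,\dots,a_d)\mapsto\Bigl(2^{t_0}\bigl(a_0+\textstyle\sum_ia_i\xi_i\bigr),\,2^{-t_1}a_1,\dots,2^{-t_d}a_d\Bigr),
\]
where $t$ ranges over $\N$.\qed
\end{theorem}

\section{Polynomials in the Values of the Partition Function}\label{poly}

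In this section and the next, fix computable reals $0<T_1<\dots<T_k\le1$ and put $z=(z_1,\dots,z_k)$ with $z_j=Z(T_j)$. Let $B_n$ be the box whose $j$th side is the closed dyadic interval of length $2^{-\lfloor n/T_j\rfloor}$ containing $z_j$. These boxes are nested. Put
\[
  \chi(n)=\begin{cases}1&\text{if }T_k<1,\\ \log(n+2)&\text{if }T_k=1.\end{cases}
\]
Theorem~\ref{known} (iii) and (iv) give
\begin{equation}\label{box}
  H(B_n\mid D_n)=O(\chi(n)).
\end{equation}
For polynomials $P$ of bounded degree we have
\begin{equation}\label{markov}
  \norm{\partial_jP}_{B_n}=O\bigl(2^{n/T_j}\norm{P}_{B_n}\bigr),\qquad
  \norm{P}_{B_{n-1}}=O\bigl(\norm{P}_{B_n}\bigr).
\end{equation}
To see this, rescale $B_n$ to the unit cube and use the equivalence of norms in finite dimension.

The next theorem says that $z$ keeps away from the zeros of every polynomial which is simple relative to $D_n$.

\begin{theorem}\label{repulsion}
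For every $e$ there is $C$ with the following property. If $P\in\Q[x_1,\dots,x_k]$ has degree at most $e$, $n\in\N$, and $s\ge\max\{H(P\mid D_n),\chi(n)\}$, then
\[
  \abs{P(z)}\ge2^{-Cs}\norm{P}_{B_n}.
\]
\end{theorem}

\begin{proof}
We use induction on $k$ and, for fixed $k$, on the degree of $P$ in $x_k$. The case $k=0$ is trivial, and degree zero in $x_k$ is the case of $k-1$ variables. So let $P$ depend on $x_k$. We may take $s$ to be an integer. Put $M=\norm{P}_{B_n}$.

Rescale $B_n$ to $[0,1]^k$, so that $P$ becomes $Q$ and $z$ becomes $y$. The binary digits of $y_j$ are those of $z_j$ after position $\lfloor n/T_j\rfloor$. The first and second derivatives of $Q$ are $O(M)$ on the cube. Consider the polynomials $Q(\,\cdot\,,i/e)$, for $0\le i\le e$, and $\partial_kQ$. Written in the original coordinates, they are rational and, by \eqref{box}, have complexity $O(s)$ given $D_n$. So the induction hypotheses apply to them.

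By Lagrange interpolation in the last variable, some $Q(\,\cdot\,,i/e)$ has maximum modulus at least a positive constant times $M$. Hence $\abs{Q(y',i/e)}\ge2^{-C_1s}M$ for a constant $C_1$. If $\abs{\partial_kQ}\le2^{-C_1s-1}M$ on the whole cube, then $\abs{Q(y)}\ge2^{-C_1s-1}M$ and we are done. Otherwise the induction on the degree gives $\abs{\partial_kQ(y)}\ge2^{-C_2s}M$. There is then an integer constant $C_3\ge1$ such that
\begin{equation}\label{steep}
  \abs{\partial_kQ}\ge2^{-C_2s-1}M
\end{equation}
on the dyadic cube of side $2^{-C_3s}$ containing $y$. Let $J$ be the last side of that cube.

Let $b\ge C_3s$ be an integer with $\abs{Q(y)}\le2^{-b}M$. It suffices to show that $b=O(s)$. Let $\tilde y$ be $y$ with each coordinate truncated to $b$ bits. Let $q$ be the least point of $J\cap2^{-b}\Z$ at which $\abs{Q(\tilde y',q)}$ is minimal. Then
\[
  \abs{Q(\tilde y',q)}\le\abs{Q(\tilde y)}=O(2^{-b}M),
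\]
so \eqref{steep} and the mean value theorem give $\abs{q-\tilde y_k}\le2^{-b+O(s)}$. Thus $\tilde y_k$ can be computed from $Q$, $b$, and $\tilde y'$ with $O(s)$ bits of advice, which specify $J$ and the integer $2^b(q-\tilde y_k)$.

Put $n'=n+\lceil T_{k-1}b\rceil$, where $T_0=0$. For $j<k$ we have $T_j<1$ and $\lfloor n'/T_j\rfloor\ge\lfloor n/T_j\rfloor+b$. Therefore, from $D_{n'}$ and $b$, with $O(s)$ bits of advice, we can compute in turn $D_n$, $P$, $B_n$, $Q$, $\tilde y'$, and $\tilde y_k$. This yields the first $\lfloor n/T_k\rfloor+b$ bits of $z_k$. By Theorem~\ref{known} (i) and (ii),
\[
  n+T_kb-O(1)\le H(D_{n'})+O(s+\log b)\le n+T_{k-1}b+O(s+\log b).
\]
Since $T_k>T_{k-1}$, we obtain $b=O(s)$.
\end{proof}

In particular $P(z)\ne0$ whenever $P\ne0$.

\begin{corollary}\label{independent}
The numbers $Z(T)$, for computable $T\in(0,1]$, are algebraically independent over $\Q$.\qed
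\end{corollary}

\begin{definition}
For $\xi\in\F\setminus\Q$, the \emph{temperature} $\tau(\xi)$ is the largest $T$ such that the unique rational function over $\Q$ expressing $\xi$ in the generators of $\F$ depends on $Z(T)$.\qed
\end{definition}

The temperature is also the compression rate of $\xi$. We prove this in Appendix~\ref{app-rate}; the main proofs do not use it.

\begin{proposition}\label{rate}
If $\xi\in\F\setminus\Q$, then $H(\rest{\xi}{m})=\tau(\xi)m+O(\log m)$ as $m\to\infty$.\qed
\end{proposition}

\section{Non-Divergence at a Single Point}\label{nondiv}

The estimate of Kleinbock and Margulis \cite{KM98} bounds the measure of the set of $x$ for which a lattice $A(x)\Z^N$ has a very short vector. We show that the particular point $z$ avoids this set, provided that $A$ is simple relative to the halting problem.

\begin{theorem}\label{pointwise}
For all $N$ and $e$ there is $C$ with the following property. Let $n_0\le n_1$ and $s$ be natural numbers. Let $A=P/g$ be an $N\times N$ matrix, where $g$ and the entries of $P$ lie in $\Q[x_1,\dots,x_k]$ and have degree at most $e$. Suppose that $1\le g\le2$ on $B_{n_0}$, that $A(z)$ is invertible, and that
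\begin{enumerate}
\item[(a)] $\max_{x\in B_{n_0}}\norm{A(x)v_\Gamma}\ge2^{-s}$ for every nonzero primitive $\Gamma\subset\Z^N$;
\item[(b)] $\norm{A(x)A(z)^{-1}}\le2^s$ for all $x\in B_{n_1}$;
\item[(c)] $s\ge\log(n_1-n_0+2)$, $s\ge\chi(n_1)$, and $s\ge H(P,g\mid D_n)$ for $n_0\le n\le n_1$.
\end{enumerate}
Then $\mu(A(z))\ge2^{-Cs}$.
\end{theorem}

\begin{proof}
Put $\psi_\Gamma(x)=\norm{A(x)v_\Gamma}$, and fix an effective enumeration of the nonzero primitive subgroups. We build a chain $\mathcal C$ of such subgroups, initially empty, in stages $n=n_0+1,\dots,n_1$. At stage $n$, call $\Gamma$ a \emph{candidate} if $\Gamma\notin\mathcal C$, it is comparable under inclusion with every member of $\mathcal C$, and $\norm{\psi_\Gamma}_{B_n}<2^{-s}$. As long as a candidate exists, add the first one to $\mathcal C$. At most $N$ additions are made in all.

Suppose that $\Gamma$ is added at stage $n$. Then $\psi_\Gamma(z)<1$. Also
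\begin{equation}\label{previous}
  \norm{\psi_\Gamma}_{B_{n-1}}\ge2^{-s}.
\end{equation}
For $n=n_0+1$ this is (a). For larger $n$, its failure would make $\Gamma$ a candidate at the end of stage $n-1$.

We claim that $H(\Gamma\mid D_n)=O(s)$. By (c) and \eqref{box}, $O(s)$ bits of advice specify $P$, $g$, $s$, $n_0$, and $B_n$, and hence all earlier boxes. Another $O(s)$ bits specify the stages of the additions up to and including that of $\Gamma$. Being a candidate is decidable from these data, by the decidability of real closed fields. So we can repeat these additions by searching, which proves the claim.

Now $\norm{Pv_\Gamma}^2$ is a rational polynomial of bounded degree, and it lies between $\psi_\Gamma^2$ and $4^N\psi_\Gamma^2$ on $B_{n_0}$. By \eqref{previous}, \eqref{markov}, and Theorem~\ref{repulsion},
\begin{equation}\label{lower}
  \psi_\Gamma(z)\ge2^{-O(s)}.
\end{equation}
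The same bound holds for a nonzero primitive $\Gamma$ which is outside the final chain but comparable with all its members. Indeed, such a $\Gamma$ has $\norm{\psi_\Gamma}_{B_{n_1}}\ge2^{-s}$, and (b) gives $\psi_\Gamma(x)\le2^{Ns}\psi_\Gamma(z)$ on $B_{n_1}$.

Finally let $a\in\Z^N$ be nonzero. Let $\Gamma$ be the largest subgroup not containing $a$ among the members of $\mathcal C$ and the zero subgroup. Then $\Gamma'=\Z^N\cap(\R\Gamma+\R a)$ is comparable with every member of $\mathcal C$, and $v_\Gamma\wedge a$ is a nonzero integer multiple of $v_{\Gamma'}$. By \eqref{lower},
\[
  2^{-O(s)}\le\psi_{\Gamma'}(z)\le\psi_\Gamma(z)\,\norm{A(z)a}\le\norm{A(z)a}.\qedhere
\]
\end{proof}

\section{Approximation up to Logarithmic Factors}\label{logs}

Our first main result does not distinguish $\Omega$ from the other generators of $\F$. For $a=(a_0,\dots,a_d)\in\Z^{d+1}$, put $\Pi(a)=\prod_{i=1}^d\max\{1,\abs{a_i}\}$.

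\begin{theorem}\label{extremal}
Let $\xi_1,\dots,\xi_d\in\F$, and suppose that $1,\xi_1,\dots,\xi_d$ are linearly independent over $\Q$. Then there is $C>0$ such that, for all nonzero $a\in\Z^{d+1}$,
\[
  \abs{a_0+a_1\xi_1+\dots+a_d\xi_d}\ge\frac{1}{C\,\Pi(a)\,\bigl(\log(2\Pi(a))\bigr)^{C}}.
\]
\end{theorem}

By Dirichlet's theorem, the exponent of $\Pi(a)$ cannot be improved.

\subsection{The Proof of Theorem~\ref{extremal}}\label{setting}

The notation introduced here is also used in Section~\ref{classification}. Choose computable temperatures $T_1<\dots<T_k=1$ and $\phi_i\in\Q(x_1,\dots,x_k)$ with $\xi_i=\phi_i(z)$. We include $z_k=\Omega$ even if no $\phi_i$ depends on it. The functions $1,\phi_1,\dots,\phi_d$ are linearly independent over $\Q$. Since their coefficients are rational, they are linearly independent over $\R$.

Let $g$ be a common denominator of the $\phi_i$ and their first partial derivatives. By Corollary~\ref{independent}, we may scale $g$ by a rational and choose a box $B_*=B_{n_*}$ on which $1\le g\le2$ and on which each $\partial_j\phi_i$ is either identically zero or nowhere zero.

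Put $\ell(x,a)=a_0+\sum_ia_i\phi_i(x)$. For $\mathbf t=(t_1,\dots,t_d)\in\N^d$ and $t_0=t_1+\dots+t_d$, define a matrix of determinant one, with rows and columns indexed by $0,\dots,d$, by
\[
  G_{\mathbf t}(x)a=\bigl(2^{t_0}\ell(x,a),\,2^{-t_1}a_1,\dots,2^{-t_d}a_d\bigr).
\]
The matrix $G_{\mathbf t}(x)G_{\mathbf t}(y)^{-1}$ differs from the identity only in the positions $(0,i)$, $i\ge1$, where its entries are
\begin{equation}\label{shear}
  2^{t_0+t_i}\bigl(\phi_i(x)-\phi_i(y)\bigr).
\end{equation}

\begin{lemma}\label{expansion}
There is $c>0$ such that $\max_{x\in B_*}\norm{G_{\mathbf t}(x)v_\Gamma}\ge c\,2^{\min_it_i}$ for all $\mathbf t$ and all primitive $\Gamma$ of rank $m$ with $1\le m\le d$.
\end{lemma}

\begin{proof}
Let $v=v_\Gamma$. Choose an index set $I'$ with $v_{I'}\ne0$, and a set $I\subset I'\setminus\{0\}$ of size $m-1$. The coordinate of $G_{\mathbf t}(x)v$ with index $\{0\}\cup I$ equals
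\[
  2^{t_0-\sum_{i\in I}t_i}\,\ell(x,b),
\]
where $b_i=\pm v_{\{i\}\cup I}$ for $i\notin I$ and $b_i=0$ for $i\in I$. The integer vector $b$ is nonzero. The exponent is at least $\min_it_i$, because $I$ omits some index in $\{1,\dots,d\}$. By linear independence, $b\mapsto\max_{x\in B_*}\abs{\ell(x,b)}$ is a norm on $\R^{d+1}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{extremal}]
Apply Theorem~\ref{pointwise} to $G_{\mathbf t}$ with $n_0=n_*$, $n_1=n_*+2t_0$, and $s=O(\log(t_0+2))$. Condition (a) follows from Lemma~\ref{expansion} and $\det G_{\mathbf t}=1$. Condition (b) follows from \eqref{shear}, since all sides of $B_{n_1}$ have length at most $2^{-2t_0}$. Condition (c) holds because $\mathbf t$ determines the matrix. Hence
\[
  \mu(G_{\mathbf t}(z))\ge(t_0+2)^{-C_1}
\]
for a constant $C_1$ and all $\mathbf t$.

Given $a\ne0$, put $t_i=\lceil\log\max\{1,\abs{a_i}\}\rceil+u$, where $u\in\N$ is least such that $2d\,2^{-u}\le(t_0+2)^{-C_1}$. Since $t_0\le\log\Pi(a)+d+du$, both $2^u$ and $t_0$ are bounded by a fixed polynomial in $\log(2\Pi(a))$. The last $d$ coordinates of $G_{\mathbf t}(z)a$ have modulus at most $2^{-u}$. Therefore $2^{t_0}\abs{\ell(z,a)}\ge\frac12(t_0+2)^{-C_1}$. Since $2^{t_0}\le2^{d+du}\Pi(a)$, the theorem follows.
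\end{proof}

\section{Badly Approximable Points}\label{classification}

Our second main result decides membership in $\Bad(r)$. By Theorem~\ref{dani}, a point whose coordinates are linearly dependent with $1$ over $\Q$ is never in $\Bad(r)$, so we exclude such points.

\begin{theorem}\label{main}
Let $\xi_1,\dots,\xi_d\in\F$, and suppose that $1,\xi_1,\dots,\xi_d$ are linearly independent over $\Q$. Let $r$ be a computable weight, and put
\[
  \sigma=\max_{1\le i\le d}(1+r_i)\,\tau(\xi_i).
\]
Then the following are equivalent:
\begin{enumerate}
\item $(\xi_1,\dots,\xi_d)\in\Bad(r)$.
\item $1+r_i<\sigma$ for every $i$ with $\tau(\xi_i)=1$.\qed
\end{enumerate}
\end{theorem}

Let $\F_{<}$ be the subfield of $\F$ generated by the $Z(T)$ with computable $T<1$. Condition (ii) is vacuous for tuples from $\F_{<}$. For equal weights it fails for all other tuples.

\begin{corollary}\label{field}
A tuple as in Theorem~\ref{main} is badly approximable if and only if all its coordinates lie in $\F_{<}$. In that case it belongs to $\Bad(r)$ for every computable weight $r$. In particular, an irrational element of $\F$ has bounded partial quotients if and only if it lies in $\F_{<}$.\qed
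\end{corollary}

\begin{proof}[Proof of Theorem~\ref{sample}]
In each part, Corollary~\ref{independent} gives the required linear independence. By Theorem~\ref{dani}, the inequality in (i) says that $(Z(T),Z(T)^2,\dots,Z(T)^d)$ is badly approximable. So (i) and (ii) follow from Corollary~\ref{field}. For the pair in (iii), the condition of Theorem~\ref{main} reads $1+r_1<(1+r_2)T$.
\end{proof}

The inequality in Theorem~\ref{sample}~(i) has a standard consequence; see \cite[(1.9)]{BNY22}. For computable $T<1$ and each $d$ there is $c>0$ such that $\abs{Z(T)-\alpha}\ge c\,\hgt(\alpha)^{-d-1}$ for every real algebraic $\alpha$ of degree at most $d$. Here $\hgt(\alpha)$ is the height of the minimal polynomial of $\alpha$ over $\Z$.

\subsection{Auxiliary Lattices}

We keep the notation of Subsection~\ref{setting}, and write $\tau_i=\tau(\xi_i)$. For $t\in\N$, put $t_i=\lfloor r_it\rfloor$ and $G_t=G_{\mathbf t}$. Then $t_0+t_i=(1+r_i)t+O(1)$. By Theorem~\ref{dani}, condition (i) says that $\inf_t\mu(G_t(z))>0$.

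Renumber the coordinates of $\xi$ and $r$ so that $(1+r_1)\tau_1=\sigma$, with $\tau_1=1$ if possible. Condition (ii) then says that $\tau_1<1$. Let $\partial$ be the derivative in the variable $x_j$ with $T_j=\tau_1$. If $\partial\phi_i\ne0$, then $\tau_i\ge\tau_1$. The definition of $\sigma$ therefore gives
\begin{equation}\label{order}
  \partial\phi_i\ne0\ \Longrightarrow\ r_i\le r_1.
\end{equation}

Define $A_t$ by replacing row $1$ of $G_t$ with a multiple of the derivative of row $0$:
\[
  A_t(x)a=\bigl(2^{t_0}\ell(x,a),\,2^{-t_1}\partial\ell(x,a),\,2^{-t_2}a_2,\dots,2^{-t_d}a_d\bigr).
\]
Then $A_t=S_tG_t$, where $S_t$ differs from the identity only in having the entries $2^{t_i-t_1}\partial\phi_i$ in the positions $(1,i)$, $i\ge1$. Its determinant $\partial\phi_1$ has no zero on $B_*$. By \eqref{order}, $S_t$ and $S_t^{-1}$ are bounded and Lipschitz on $B_*$, uniformly in $t$.

From now on $w$ denotes a vector in $\Z^{d+1}$ with coordinate sum zero, and $\abs{w}=\sum_i\abs{w_i}$. Put
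\[
  A_{t,w}=\operatorname{diag}(2^{w_0},\dots,2^{w_d})\,A_t.
\]
By \eqref{shear} and the properties of $S_t$, for $x,y\in B_*$ we have
\begin{equation}\label{distortion}
  \norm{A_{t,w}(x)A_{t,w}(y)^{-1}-\Id}
  =O\Bigl(2^{\abs{w}}\bigl(\norm{x-y}+\max_i2^{(1+r_i)t}\abs{\phi_i(x)-\phi_i(y)}\bigr)\Bigr).
\end{equation}
Call $x,y\in B_*$ \emph{$n$-close} if $\abs{x_j-y_j}\le2^{-\lfloor n/T_j\rfloor}$ for every $j$. For such points $\phi_i(x)-\phi_i(y)=O(2^{-n/\tau_i})$. If $n\ge\sigma t$, then $(1+r_i)t-n/\tau_i\le(\sigma t-n)/\tau_i\le\sigma t-n$. Hence
\begin{equation}\label{close}
  \norm{A_{t,w}(x)A_{t,w}(y)^{-1}-\Id}=O\bigl(2^{\abs{w}+\sigma t-n}\bigr)
  \quad\text{if $n\ge\sigma t$ and $x,y$ are $n$-close.}
\end{equation}
The same bound, with $w=0$, holds for $G_t$.

\subsection{The Proof of (ii) $\Rightarrow$ (i) of Theorem~\ref{main}}

Assume (ii), so that $\tau_1<1$. A direct application of Theorem~\ref{pointwise} loses $O(\log t)$ bits, since $t$ has to be described. We remove this loss by applying the theorem repeatedly, to shorter and shorter ranges of $n$ around $\sigma t$. In such a range, $D_n$ nearly determines $t$.

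We first replace $\Omega$ by a rational. By (ii), there is a rational $\sigma'\in(0,\sigma)$ with $\sigma'>1+r_i$ whenever $\tau_i=1$. Put
\[
  \omega_t=0.(\rest{\Omega}{\lfloor\sigma't\rfloor}),\qquad\hat z_t=(z',\omega_t).
\]
For large $t$ we have $\hat z_t\in B_*$. Only the $\phi_i$ with $\tau_i=1$ depend on the last variable. So \eqref{distortion} gives a constant $\eta>0$ with
\[
  \norm{A_{t,w}(\hat z_t)A_{t,w}(z)^{-1}-\Id}=O(2^{\abs{w}-\eta t}).
\]
Fix $\delta>0$ smaller than each of $\eta$, $\min_ir_i$, and $\sigma-\sigma'$. For large $t$ and $\abs{w}\le\delta t$ we then have
\begin{equation}\label{freeze}
  \tfrac12\,\mu(A_{t,w}(z))\le\mu(A_{t,w}(\hat z_t))\le2\,\mu(A_{t,w}(z)).
\end{equation}
Define a non-decreasing function of $l\ge0$ by
\[
  \Delta_t(l)=\max_{\abs{w}\le l}\bigl(-\log\mu(A_{t,w}(\hat z_t))\bigr).
\]

\begin{lemma}\label{global}
There is $C$ such that $\Delta_t(\delta t)\le C\log t$ for all large $t$.
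\end{lemma}

\begin{proof}
Let $\abs{w}\le\delta t$. Apply Theorem~\ref{pointwise} to $A_{t,w}$ with $n_0=n_*$, $n_1=\lceil\sigma t\rceil+\abs{w}$, and $s=O(\log t)$. For ranks at most $d$, Lemma~\ref{expansion} bounds the maximum in (a) from below by a positive constant times $2^{\min_it_i-\abs{w}}$, and this power is at least $1$ for large $t$. For rank $d+1$ we use $\det A_{t,w}=\partial\phi_1$. Condition (b) follows from \eqref{close}. Condition (c) holds because $t$ and $w$ determine the matrix. Now use \eqref{freeze}.
\end{proof}

\begin{lemma}\label{local}
Let $K=(2d+1)^2$. There are constants $C$ and $l_*\ge2$ such that, for all large $t$ and all integers $l$ with $l_*\le l\le\delta t/K$,
\[
  \Delta_t(Kl)\le l\quad\Longrightarrow\quad\Delta_t(l)\le C\log l.
\]
\end{lemma}

\begin{proof}
Assume $\Delta_t(Kl)\le l$, and let $\abs{w}\le l$. We apply Theorem~\ref{pointwise} for the shorter list of temperatures $T_1,\dots,T_{k-1}$, for which $\chi=1$. We take
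\[
  A(x')=A_{t,w}(x',\omega_t),\qquad n_0=\lfloor\sigma t\rfloor-Kl,\qquad n_1=\lceil\sigma t\rceil+l,
\]
with the denominator $g(x',\omega_t)$. Note that $n_0\ge(\sigma-\delta)t-1$, which exceeds $n_*$ for large $t$. It suffices to verify (a)--(c) with $s=O(\log l)$.

Condition (b) follows from \eqref{close}. For (c), note that $n_1-n_0=O(l)$, and let $n_0\le n\le n_1$. Since $\sigma$ is computable and $t=n/\sigma+O(l)$, we can compute $t$ and $w$ from $n$ with $O(\log l)$ bits of advice. Since $\sigma-\delta>\sigma'$, Theorem~\ref{known}~(iv) shows that $\omega_t$ can be computed from $D_n$ and $t$ when $t$ is large. This proves (c).

Condition (a) holds for rank $d+1$, since $\partial\phi_1$ has no zero on $B_*$. Suppose that some primitive $\Gamma$ of rank $m$, $1\le m\le d$, satisfies
\[
  \norm{p(x')}<1\ \text{ for all }x'\in B'_{n_0},\qquad\text{where }p(x')=A(x')v_\Gamma.
\]
We derive a contradiction. Below, $I$, $I'$, $I''$ denote subsets of $\{2,\dots,d\}$ of sizes $m-1$, $m-2$, $m$, respectively. The coordinates of $p$ are then of the four types $p_{0I}$, $p_{1I}$, $p_{01I'}$, and $p_{I''}$.

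Each coordinate is a polynomial of bounded degree divided by $g(x',\omega_t)^m$. So \eqref{markov} and the quotient rule give
\[
  \partial p_{0I}(z')=O(2^{n_0/\tau_1})=O(2^{(1+r_1)t-Kl}).
\]
Rows $2,\dots,d$ of $A$ are constant, and row $1$ is a multiple of the derivative of row $0$. Hence
\[
  \partial p_{0I}=2^{t_0+t_1+w_0-w_1}\,p_{1I}.
\]
From now on evaluate all coordinates at $z'$, and put $u=2dl$. Since $(K-1)l=2(d+1)u$, the last two formulas give
\begin{equation}\label{small}
  p_{1I}=O(2^{-2(d+1)u})\quad\text{for every }I.
\end{equation}
The vector $p$ is decomposable, so it satisfies the Pl\"ucker relations
\[
  p_{01I'}\,p_{I''}=\sum_{i\in I''\setminus I'}\pm\,p_{\{1,i\}\cup I'}\;p_{\{0\}\cup(I''\setminus\{i\})}.
\]
By \eqref{small} and $\norm{p}<1$, all these products are $O(2^{-2(d+1)u})$. Hence either all $p_{01I'}$ or all $p_{I''}$ are $O(2^{-(d+1)u})$. This includes the cases in which one of the two families is empty.

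In the first case, every coordinate whose index contains $1$ is $O(2^{-(d+1)u})$. Put $w'=u(-1,d,-1,\dots,-1)$. Passing from $w$ to $w+w'$ multiplies these coordinates by $2^{(d-m+1)u}\le2^{du}$, and the others by $2^{-mu}\le2^{-u}$.

In the second case, every coordinate whose index omits $0$ is $O(2^{-(d+1)u})$. Put $w'=u(-d,1,\dots,1)$. Passing from $w$ to $w+w'$ multiplies these coordinates by $2^{mu}\le2^{du}$, and the others by $2^{(m-1-d)u}\le2^{-u}$.

In both cases $\norm{A_{t,w+w'}(\hat z_t)v_\Gamma}=O(2^{-u})$. By \eqref{minkowski},
\[
  \mu(A_{t,w+w'}(\hat z_t))=O(2^{-u/d})=O(2^{-2l}).
\]
This is less than $2^{-l}$ if $l_*$ is large enough. But $\abs{w+w'}\le(1+4d^2)l\le Kl$, which contradicts $\Delta_t(Kl)\le l$. Thus (a) holds.
\end{proof}

\begin{proof}[Proof of (ii) $\Rightarrow$ (i) of Theorem~\ref{main}]
With $C$ as in Lemma~\ref{local}, choose an integer $l_0\ge l_*$ such that $C\log(Kl)\le l$ for all $l\ge l_0$. Put $l_h=K^hl_0$. Given a large $t$, start with the largest $h$ such that $l_{h+1}\le\delta t$. Then $l_h>\delta t/K^2$, so Lemma~\ref{global} gives
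\[
  \Delta_t(l_{h+1})\le l_h.
\]
If $h\ge1$, Lemma~\ref{local} turns this into $\Delta_t(l_h)\le C\log l_h\le l_{h-1}$, which is the same inequality for $h-1$. Descending, we reach $\Delta_t(0)\le\Delta_t(l_1)\le l_0$. By \eqref{freeze} and the boundedness of $S_t$, the numbers $\mu(G_t(z))$ are bounded away from zero.
\end{proof}

\subsection{The Proof of (i) $\Rightarrow$ (ii) of Theorem~\ref{main}}

Suppose that (i) holds and (ii) fails. We show that every long prefix of $\Omega$ of a suitable length rules out one continuation of a fixed length. This is incompatible with randomness.

\begin{proof}[Proof of (i) $\Rightarrow$ (ii) of Theorem~\ref{main}]
We have $\tau_1=1$, $\sigma=1+r_1$, and $\partial=\partial_k$. Choose a rational $\kappa>0$ with $\mu(G_t(z))\ge\kappa$ for all $t$. Let $t$ be large, and put $n=n(t)=\lceil\sigma t\rceil$. Let $X$ be the last side of $B_n$, of length $2^{-n}$, and let $y_0$ be its midpoint. The constants $\rho$, $R$, $b$, and $c$ chosen below do not depend on $t$.

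By \eqref{close} and the boundedness of $S_t^{-1}$, the number $\mu(A_t(z',y_0))$ is bounded away from zero. The determinant of $A_t(z',y_0)$ is bounded. So every point of $\R^{d+1}$ lies within a constant distance $\rho$ of $A_t(z',y_0)\Z^{d+1}$. For $R\ge4\rho$, choose $a\in\Z^{d+1}$ such that $A_t(z',y_0)a$ is within $\rho$ of $(0,R,0,\dots,0)$. Then $a\ne0$, and $a_i=O(R\,2^{t_i})$ for $i\ge1$. The function $f(y)=\ell((z',y),a)$ satisfies
\[
  \abs{f(y_0)}\le\rho\,2^{-t_0},\qquad f'(y_0)\ge(R-\rho)2^{t_1},\qquad f''=O(R\,2^{t_1})\ \text{on }X,
\]
where the last estimate uses \eqref{order}. Thus $f'\ge R\,2^{t_1-1}$ on $X$ for large $t$. Since $n=t_0+t_1+O(1)$, we can fix $R$ so large that $f$ has a zero $y_1\in X$.

For $b\in\N$, coordinate $0$ of $G_{t+b}(z',y_1)a$ vanishes, and coordinate $i\ge1$ is $O(2^{-r_ib})$. Fix $b$ so that this vector has norm at most $\kappa/4$. By \eqref{close} for $G_{t+b}$, there is an integer $c\ge1$ such that $\norm{G_{t+b}(x)a}\le\kappa/2$ whenever $x$ and $(z',y_1)$ are $(n+c)$-close. We have shown that there are a nonzero $a\in\Z^{d+1}$ and a closed dyadic interval $J\subset X$ of length $2^{-n-c}$ with
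\begin{equation}\label{hole}
  \max_{x\in B'_{n+c}\times J}\norm{G_{t+b}(x)a}<\kappa.
\end{equation}

By Lemma~\ref{ahead} and Theorem~\ref{known}~(iii), a single algorithm computes $B'_{n+c}$ from $\rest{\Omega}{n}$ for all large $n$. Condition \eqref{hole} is decidable. So, given $t$ and $\rest{\Omega}{n(t)}$, we can search for a pair $(a,J)$ as above. Whichever pair is found, $\Omega\notin J$, because $\mu(G_{t+b}(z))\ge\kappa$. Hence there are $t_*$ and a partial recursive function $\Psi$, with values in $\{0,1\}^c$, such that for all $t\ge t_*$ the string $\Psi(t,\rest{\Omega}{n(t)})$ is defined and differs from the next $c$ bits of $\Omega$.

Since $\sigma>1$, we have $n(t+c)\ge n(t)+c$. For $h\ge2$, put $m_h=n(t_*+hc)$. Let $E_h$ be the set of strings of length $m_h$ such that, for each $t=t_*,t_*+c,\dots,t_*+(h-1)c$, the value of $\Psi$ on $t$ and the first $n(t)$ bits is defined and differs from the next $c$ bits. The sets $E_h$ are uniformly recursively enumerable. Each contains $\rest{\Omega}{m_h}$ and has at most $(1-2^{-c})^h2^{m_h}$ elements. Therefore
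\[
  H(\rest{\Omega}{m_h})\le m_h+h\log(1-2^{-c})+O(\log h).
\]
For large $h$ this contradicts Theorem~\ref{known}~(i).
\end{proof}

\section{Concluding Remarks}\label{conclusion}

The difference between $T=1$ and $T<1$ enters in two places. For $T<1$, the query size $Tm+O(1)$ makes $\chi$ constant, and this allows the descent through Lemma~\ref{local} to end at a bound independent of $t$. A query size with a logarithmic error, such as that of $\Omega$, still gives Theorem~\ref{extremal}. For $T=1$, Lemma~\ref{ahead} says that a prefix of $\Omega$ eventually runs ahead of the halting problem by any given constant. This decides the boundary case of Theorem~\ref{main}, and explains why $(\Omega,Z(4/5))$ is not in $\Bad(1/3,2/3)$.

Some restriction on the temperatures is necessary, since $Z$ is continuous and strictly increasing and so takes rational values. We have not treated noncomputable weights. Nor have we treated the larger field generated by the derivatives of $Z$ at computable temperatures below $1$, which are used to define the energy and the specific heat. There several generators share one temperature, whereas the proof of Theorem~\ref{repulsion} uses $T_{k-1}<T_k$.

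\begin{thebibliography}{99}

\bibitem{BPV11} D.~Badziahin, A.~Pollington, and S.~Velani, ``On a problem in simultaneous Diophantine approximation: Schmidt's conjecture,'' \textit{Ann. of Math.}, vol.~174, pp.~1837--1883, 2011.

\bibitem{BRS18} V.~Becher, J.~Reimann, and T.~A.~Slaman, ``Irrationality exponent, Hausdorff dimension and effectivization,'' \textit{Monatsh. Math.}, vol.~185, 2018. arXiv:1601.00153.

\bibitem{B15} V.~Beresnevich, ``Badly approximable points on manifolds,'' \textit{Invent. Math.}, vol.~202, pp.~1199--1240, 2015.

\bibitem{BNY22} V.~Beresnevich, E.~Nesharim, and L.~Yang, ``Winning property of badly approximable points on curves,'' \textit{Duke Math. J.}, vol.~171, 2022. Numbering as in arXiv:2005.02128.

\bibitem{CHS11} C.~S.~Calude, N.~J.~Hay, and F.~Stephan, ``Representation of left-computable $\varepsilon$-random reals,'' \textit{J. Comput. Syst. Sci.}, vol.~77, pp.~812--819, 2011.

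\bibitem{CS18} C.~S.~Calude and L.~Staiger, ``Liouville, computable, Borel normal and Martin-L\"of random numbers,'' \textit{Theory Comput. Syst.}, vol.~62, 2018.

\bibitem{C75} G.~J.~Chaitin, ``A theory of program size formally identical to information theory,'' \textit{J. Assoc. Comput. Mach.}, vol.~22, pp.~329--340, 1975.

\bibitem{DS26} S.~Datta and L.~Shao, ``Hyperplane winning for Bad in manifolds,'' arXiv:2610.12037, 2026.

\bibitem{DH10} R.~G.~Downey and D.~R.~Hirschfeldt, \textit{Algorithmic Randomness and Complexity}. Springer, New York, 2010.

\bibitem{KM98} D.~Y.~Kleinbock and G.~A.~Margulis, ``Flows on homogeneous spaces and Diophantine approximation on manifolds,'' \textit{Ann. of Math.}, vol.~148, pp.~339--360, 1998.

\bibitem{KW26} H.~Koivusalo and B.~Ward, ``Porosity in Diophantine approximation,'' arXiv:2611.00257, 2026.

\bibitem{MY08} J.~S.~Miller and L.~Yu, ``On initial segment complexity and degrees of randomness,'' \textit{Trans. Amer. Math. Soc.}, vol.~360, pp.~3193--3210, 2008.

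\bibitem{T02} K.~Tadaki, ``A generalization of Chaitin's halting probability $\Omega$ and halting self-similar sets,'' \textit{Hokkaido Math. J.}, vol.~31, pp.~219--253, 2002.

\bibitem{T11} K.~Tadaki, ``A computational complexity-theoretic elaboration of weak truth-table reducibility,'' arXiv:1107.3746, 2011.

\bibitem{T13} K.~Tadaki, ``Phase transition and strong predictability,'' arXiv:1304.6858, 2013.

\end{thebibliography}

\appendix

\section{The Proof of Lemma~\ref{ahead}}\label{app-ahead}

\begin{proof}
Enumerate $\Dom U$ effectively and without repetition as $p_1,p_2,\dots$, and put $\Omega_i=\sum_{j\le i}2^{-\abs{p_j}}$. From $\rest{\Omega}{n}$ we can find the least $i_n$ with $\Omega_{i_n}\ge0.(\rest{\Omega}{n})$.

Suppose that $i\ge i_n$ and $\abs{p_i}\le n+c$. Then $\rest{\Omega_i}{n}=\rest{\Omega}{n}$, so this string can be computed from the self-delimiting program $p_i$ and the natural number $n+c-\abs{p_i}$. Hence
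\[
  H(\rest{\Omega}{n})\le\abs{p_i}+H(n+c-\abs{p_i})+O(1)\le n+O(1),
\]
with constants depending on $c$. The Ample Excess Lemma \cite{MY08} gives $\sum_n2^{n-H(\rest{\Omega}{n})}<\infty$, so this happens for only finitely many $n$. For every other $n$, all halting inputs of length at most $n+c$ occur among $p_1,\dots,p_{i_n}$.
\end{proof}

\section{The Proof of Proposition~\ref{rate}}\label{app-rate}

\begin{proof}
Write $\xi=\phi(z)$, with the list of temperatures chosen so that $T_k=\tau(\xi)$. Constants may depend on $\phi$. By Corollary~\ref{independent}, $\phi$ is smooth near $z$ and $\partial_k\phi(z)\ne0$.

The first $m$ bits of all the $z_j$ give $\rest{\xi}{m}$ with $O(1)$ bits of advice. By \eqref{box}, they can be computed from $D_{\lceil T_km\rceil}$ with $O(\log m)$ bits of advice. Theorem~\ref{known}~(ii) gives the upper bound.

For the lower bound, choose a rational $\theta$ with $T_{k-1}/T_k<\theta<1$, where $T_0=0$. By Theorem~\ref{known} (v) and (iii), for large $m$ the first $m$ bits of $z_1,\dots,z_{k-1}$ can be computed from $m$ and $\rest{z_k}{\lceil\theta m\rceil}$. Since $\partial_k\phi$ is bounded away from zero near $z$, these bits and $\rest{\xi}{m}$ give $\rest{z_k}{m}$ with $O(1)$ bits of advice. Apply the same procedure recursively to obtain $\rest{z_k}{\lceil\theta m\rceil}$. The recursion reaches a bounded length after $O(\log m)$ steps. Hence $H(\rest{z_k}{m})\le H(\rest{\xi}{m})+O(\log m)$, and Theorem~\ref{known}~(i) completes the proof.
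\end{proof}

\end{document}
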